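\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\def\cA{\mathcal A}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}
\DeclareMathOperator{\tow}{tow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Computable Horizon Bound for Approximating Deterministic Markov Policies in Constrained MDPs and Stochastic Shortest Path under Bounded Totals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained planning problems without a deadline can be approached by solving fixed-horizon instances of growing length. For deterministic Markov policies, it is unclear when this process may stop. Such a policy is a sequence of stochastic matrices, and for general sequences of this kind even rough approximation is undecidable. This work shows that a stopping rule exists. In any MDP with $n$ states and rational transition probabilities, whose positive values are at least $p$, every state distribution reached by a deterministic Markov policy is within $\epsilon$ of one reached by such a policy with a computably bounded horizon. The bound is a tower of exponentials in $1/(p\epsilon)$ whose height depends only on $n$. No discounting, ergodicity or locality is assumed. As a consequence, constrained MDPs and stochastic shortest path problems with absorbing dead-ends can be approximated over all horizons at once, with additive error $\epsilon$ in the objective and in each constraint, provided that expected total utilities and costs are bounded. Without this proviso we show that no algorithm achieves any constant factor, even with one constraint that may be violated by a constant factor.
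\end{abstract}

\section{Introduction}
A {\em constrained Markov decision process} (C-MDP) \cite{altman} asks for a policy of maximum expected utility whose expected cost respects a budget. In the {\em stochastic shortest path} (SSP) problem with dead-ends, one also bounds the probability of missing the goal. The difficulty of these problems depends on the class of policies. Randomized policies are found by linear programming \cite{altman,ekvy}. Deterministic stationary policies lead to NP-complete problems \cite{feinberg,dkqr}. For deterministic history-dependent policies and a given horizon, McMahan \cite{mcmahan} obtains a fully polynomial-time approximation scheme.

Khonji \cite{khonji} studies {\em deterministic Markov} policies, which choose an action from the current state and time. That work proposes an approximation scheme for a given horizon under a locality assumption, and suggests treating SSP by raising the horizon until a feasible policy appears. This leaves a basic question unanswered. If the horizons tried so far give no good policy, when can we conclude that longer ones will not help?

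By compactness, every instance has a horizon after which little is gained. The problem is to compute it. The same compactness argument applies to probabilistic automata, that is, to unobservable MDPs, and their value cannot be approximated at all \cite{cl,mhc}. Approximation is known to be decidable under structural restrictions, such as polynomial ambiguity \cite{daviaud} or ergodicity \cite{clsz}. Full observability does not obviously remove the difficulty. Two runs that share a state at the same time must take the same action, so one part of the probability mass can obstruct another. Section~\ref{sec:neg} uses this effect to simulate an arbitrary probabilistic automaton. MDPs have also been studied as transformers of distributions, with undecidability results for exact temporal properties \cite{kvak} and algorithms for concentrating almost all mass in a target set \cite{dms}. To our knowledge, it was not known whether the set of distributions reachable by deterministic Markov policies can be approximated.

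The main contribution of this paper is a computable horizon bound that holds for every MDP (Theorem~\ref{thm:main}). It yields an algorithm that approximates C-MDP and SSP over all horizons, with additive error $\epsilon$ in the objective and the constraints, whenever expected total utilities and costs are bounded (Corollary~\ref{cor:main}). We also show that this assumption cannot be dropped (Theorem~\ref{thm:neg}). The bound is very large, so the result settles computability and does not give a practical planner.

The proof views a long policy as carrying at most $n$ nearly separate streams of probability, and proceeds by induction on their number. The hard case is a long sequence of tiny transfers between streams. We distinguish two kinds. Transfers that are caused by collisions of streams can be reversed: the streams involved can be merged and then rebuilt in the proportions we need. All other transfers can be isolated and reproduced one at a time. The picture of streams comes from the decomposition theory of nonhomogeneous Markov chains \cite{blackwell,sonin}. Tiny transfers, or {\em leaks}, were identified as the source of undecidability for probabilistic automata in \cite{fgko}.

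\section{Problem Definition}
\subsection{C-MDP.}
An instance is a tuple $M=\langle \cS,\cA,T,U,s_0,C,P\rangle$ with rational data. The sets $\cS$ and $\cA$ of states and actions are finite, $T(s,a,s')$ is the transition probability, $U,C\ge 0$ are the utility and cost of a state-action pair, $s_0$ is the initial state, and $P$ is the budget. Throughout, a {\em policy} of horizon $h$ is a map $\pi:\cS\times\{0,\dots,h-1\}\to\cA$. For its run $S_0=s_0,S_1,\dots,S_h$, let
\[
v_\pi=\mathbb E\sum_{t<h}U(S_t,\pi(S_t,t)),\qquad c_\pi=\mathbb E\sum_{t<h}C(S_t,\pi(S_t,t)).
\]
The horizon is not part of the input. We let $\OPT(P)$ be the supremum of $v_\pi$ over all horizons and all policies with $c_\pi\le P$.

\subsection{SSP with Dead-Ends.}
Here we are also given a set $\cG$ of absorbing goal states and a risk bound $\Delta$, and we add the chance constraint $\Pr(S_h\notin\cG)\le\Delta$. Dead-ends are absorbing states outside $\cG$. Failure is thus determined by the final state. We do not treat chance constraints in which a run continues after a failure that the state does not record.

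\subsection{Assumptions.}
\begin{definition}[Bounded Totals]
A function $f:\cS\times\cA\to[0,1]$ has totals bounded by $V\ge1$ if its expected sum is at most $V$ for every initial state, horizon and policy.
\end{definition}
The algorithm assumes that $U$ and $C$, scaled to $[0,1]$, have bounded totals. A value for $V$ is obtained by solving unconstrained total-reward MDPs \cite{puterman}. The assumption holds, for example, for payoffs received once, on entering an absorbing state. It does not limit the duration of a run, because cycles without utility or cost are allowed.

\subsection{Benchmark.}
\begin{definition}
A policy is an $\epsilon$-approximation if it violates each constraint by at most $\epsilon$, and its utility is at least that of every feasible policy, of any horizon, minus $\epsilon$.
\end{definition}
A {\em letter} is a decision rule $\cS\to\cA$, so a policy is a {\em word} $w=w_0w_1\cdots w_{h-1}$. We write $w_{[t,t')}$ for the factor $w_t\cdots w_{t'-1}$, and identify a word with its transition matrix. Distributions are row vectors with the $\ell_1$ norm. The norm of a matrix is the largest norm of a row. Multiplication by a stochastic matrix does not increase distances, so errors along a product add up. Let $\tow_0(N)=N$ and $\tow_{c+1}(N)=2^{\tow_c(N)}$.

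\begin{definition}[Horizon Bound]
$\Phi(n,c)$ is the following statement. For every integer $N\ge2$, every rational MDP with $n$ states whose positive transition probabilities are at least $1/N$, every rational distribution $\mu$ and every word $w$, there is a word $w'$ with
\[
|w'|\le\tow_c(N)\qquad\text{and}\qquad\|\mu w'-\mu w\|\le 1/N .
\]
\end{definition}

\section{Algorithm}
We show that $\Phi(n,c(n))$ holds for a computable function $c$. Algorithm~\ref{alg} uses this function as its stopping rule.

\begin{algorithm}[ht]
\footnotesize
\caption{\texttt{Horizon-Search}$[M,\epsilon]$}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A C-MDP or SSP in which $U,C\le1$ have totals bounded by $V$; $\epsilon\in(0,1)$}
\Output{A horizon and a policy, or ``infeasible''}
$q\leftarrow$ the least positive value taken by $T$, $U$ or $C$\\
$H\leftarrow\tow_{c(|\cS|+2)}\big(\lceil 64V^2/(q\epsilon^2)\rceil\big)$\\
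\For{$h=0,\dots,H$}{list the policies of horizon $h$ that violate each constraint by at most $\epsilon$}
\Return a listed policy of maximum utility, or ``infeasible'' if there is none
\end{algorithm}

We first set up the orders of magnitude. We then shorten three increasingly general kinds of words, and finally arbitrary words.

\subsection{Orders of Magnitude}
We use a standard device from logic to avoid a long hierarchy of explicit constants (see \cite{kaye}). Fix $n$, and suppose that Peano arithmetic (PA) proves none of the statements $\Phi(n,c)$. An instance that violates $\Phi(n,c)$ also violates $\Phi(n,c')$ for $c'<c$. By compactness, some model of PA contains one instance that violates $\Phi(n,c)$ for every standard $c$. We work in this model, with this MDP and this $N$, until Theorem~\ref{thm:main}. Put $p=1/N$.

The facts that we use about determinants, convexity and Markov chains concern rational matrices of standard size. They are provable in PA when recurrence and almost-sure reachability are read as properties of the transition graph. A reader who wants only the existence of $c(n)$ may take the model to be an ultrapower, with the instance given by a sequence of counterexamples.

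A number is {\em moderate} if it is at most $\tow_c(N)$ for some standard $c$. A number $x>0$ is {\em appreciable} if $1/x$ is moderate. Other nonnegative numbers are {\em negligible}, and $\approx$ means equality up to a negligible error. Moderate numbers are closed under sums, products and exponentials. Constants in $O(\cdot)$ are standard and depend only on $n$. The {\em heavy set} of a distribution is the set of states of appreciable mass.

The word in the counterexample has immoderate length. The moderate integers are therefore a proper initial segment closed under successor, and cannot be definable. This gives {\em overspill}: a definable property that holds for all appreciable $\delta$ holds for some negligible $\delta>0$, and vice versa.

Let $L=((n+1)^n)!$. The {\em residue} of a word is its length modulo $L$. Other stochastic matrices will be assigned residues too, and residues add in products.

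\begin{definition}
A stochastic matrix $X$ is {\em realizable} if, for every distribution $\mu$ and appreciable $\epsilon$, there is a word $x$ of moderate length and the same residue with $\|\mu x-\mu X\|\le\epsilon$.
\end{definition}

The word $x$ may depend on $\mu$. A matrix within every appreciable distance of a realizable matrix of the same residue is realizable. So is the product of a definable sequence of moderately many realizable matrices. Indeed, the least lengths needed for the individual factors form a definable sequence, whose maximum is attained and hence moderate. Our goal is to show that every word is realizable, which contradicts the choice of the model.

For a nonnegative matrix $X$ with row sums at most one, let
\[
D_k(X)=\max_{|I|=k}\sum_{|J|=k}|\det X_{I,J}|,\qquad D_{n+1}(X)=0 .
\]
\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[(a)] $D_k(X)\le1$ and $D_k(XX')\le D_k(X)D_k(X')$. For a word $w$ and $t\le|w|$, the sum $\sum_J|\det w_{I,J}|$ is at most the probability that $k$ independent runs from the states of $I$ are in distinct states at time $t$.
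\item[(b)] For states $s_1,\dots,s_k$ and disjoint sets $B^1,\dots,B^k$, we have $D_k(X)\ge|\det(X(s_i,B^j))_{i,j}|$.
\item[(c)] For $k+1$ distributions $\mu_i$ and $k+1$ functions $f_j:\cS\to[0,1]$, we have $|\det(\mu_iXf_j)_{i,j}|=O(D_{k+1}(X))$.
\item[(d)] Let $X$ be stochastic, and let $\rho^j=\mu_jX$, $j\le k$, have disjoint heavy sets $B^j$. Then each row $r$ of $X$ is within $O(D_{k+1}(X))$, plus a negligible error, of $\sum_jr(B^j)\rho^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a)--(c) follow from the Cauchy--Binet formula, bounding determinants by permanents in (a). For (d), apply (c) to $\mu_1,\dots,\mu_k$ and the point mass that gives $r$, with the indicators of $B^1,\dots,B^k$ and $\{s\}$. The determinant is $\approx r(s)-\sum_jr(B^j)\rho^j(s)$.
\end{proof}

A word is {\em $k$-wide} if $D_k$ is appreciable. Every word is $1$-wide and none is $(n+1)$-wide. We prove by downward induction that $k$-wide words are realizable. {\em From now on, fix $k\le n$ and assume that all $(k+1)$-wide words are realizable.}

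For appreciable $\delta$, a {\em $\delta$-block} is a nonempty word with $D_{k+1}\le\delta$ that has no shorter nonempty prefix with this property. Deleting its last letter leaves a word that is empty or $(k+1)$-wide. Hence every factor of a block is realizable. Any word splits greedily into blocks followed by a realizable remainder, although the number of blocks may be immoderate.

\subsection{Horizon Bound for Lossless Words}
Call a word {\em lossless} if $D_k\approx1$. Factors of lossless words are lossless.

\begin{lemma}\label{lem:lossless}
Every lossless word is realizable.
\end{lemma}
\begin{proof}
Fix an appreciable $\delta$, and split the word into $\delta$-blocks $b_1,\dots,b_r$ and a remainder. We may assume $r\ge2$. Take $k$ starting states that attain $D_k$, and let $\rho^j_i$ be the distribution from the $j$-th of them after block $i$. For each $i$ these have disjoint heavy sets, by Lemma~\ref{lem:det}(a). Put $H^j_i=\{s:\rho^j_i(s)\ge\delta\}$, which carries all but $n\delta$ of $\rho^j_i$.

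For $s\in H^j_i$, the row $b_{i+1}(s,\cdot)$ is at most $\rho^j_{i+1}/\delta$. By Lemma~\ref{lem:det}(d), it is therefore within $O(\delta)$ of $\rho^j_{i+1}$. Label each index $1\le i<r$ by $(H^1_i,\dots,H^k_i)$ and the residue of $b_1\cdots b_i$. Repeatedly erase the blocks between two equal labels. This leaves $O(1)$ blocks, including $b_1$ and $b_r$, and those after $b_1$ send $\rho^j_1$ to within $O(\delta)$ of $\rho^j_r$. Each row of $b_1$ is within $O(\delta)$ of a mixture of the $\rho^j_1$. So the shortened word is realizable and is within $O(\delta)$ of the original as a matrix.
\end{proof}

\subsection{Loops with Negligible Loss}
\begin{definition}[Station]
A station consists of:
\begin{itemize}
\item distributions $\rho^1,\dots,\rho^k$ with disjoint supports $S^1,\dots,S^k$, whose positive entries are appreciable;
\item a word $e$ of length $L$ that sends each $S^j$ into itself with probability one;
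\item a matrix $Z$, negligibly close to a word of residue $0$, whose rows are mixtures of the $\rho^j$ and whose rows in $S^j$ equal $\rho^j$.
\end{itemize}
A {\em loop} is a word $u$ of residue $0$. Its {\em loss} is $\max_j\max_{s\in S^j}(1-u(s,S^j))$.
\end{definition}

Fix a station and a mixture $\lambda=\sum_jm_j\rho^j$ with appreciable weights. Let $\cK$ be a partition of $\{1,\dots,k\}$ into {\em classes}. For a class $K$, put
\[
S^K=\bigcup_{j\in K}S^j,\qquad m_K=\sum_{j\in K}m_j,\qquad \lambda^K=\frac1{m_K}\sum_{j\in K}m_j\rho^j .
\]
The {\em reset} of $\cK$ is the matrix $Y$, of residue $0$, with rows $Y(s,\cdot)=\sum_KZ(s,S^K)\lambda^K$. It keeps the mass of each class and restores the proportions of $\lambda$ inside the class. For the partition into singletons $Y=Z$, which is realizable by Lemmas~\ref{lem:det}(b) and~\ref{lem:lossless}. The {\em class matrix} $Q$ of a matrix $X$ is defined by $\lambda^KXY=\sum_{K'}Q_{KK'}\lambda^{K'}$.

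\paragraph{Safe actions.}
Consider the MDP on pairs (state, time modulo $L$). Let $W^K$ be the set of pairs from which $S^K\times\{0\}$ can be reached almost surely. An action at a pair in $W^K$ is {\em $K$-safe} if all its successors lie in $W^K$. The {\em track} $E^K\subseteq W^K$ consists of the pairs reachable from $S^K\times\{0\}$ under $eee\cdots$. Tracks of different classes are disjoint. Fix, once for each set $K$, a memoryless $K$-safe strategy $\sigma^K$ that follows $e$ on $E^K$ and reaches $E^K$ almost surely from $W^K$.

From outside $W^K$, any strategy enters $W^K$ with probability at most $1-p^{nL}$. Indeed, reachability has an optimal memoryless strategy \cite{puterman}, and if this strategy can fail, then it can make failure certain along a path of length at most $nL$. So after an unsafe action the run never returns to $W^K$ with probability at least $g=p^{nL+1}$, which is appreciable. For any word and any run starting in $S^K$, we get
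\begin{equation}\label{eq:dev}
\Pr(\text{a $K$-unsafe action before time }t)\le\Pr(\text{outside $W^K$ at time }t)/g .
\end{equation}

Given a loop $u$, the {\em $K$-correction} follows $u$, but plays $\sigma^K$ whenever the action of $u$ is $K$-unsafe. From time $|u|$ on it plays $\sigma^K$. Let $R^K_t$ be the set of states that it can reach from $S^K$ at time $t$, and let $R_t=(R^K_t)_K$. Two classes {\em meet} if $R^K_t\cap R^{K'}_t\ne\varnothing$ for some $t$. The loop is {\em clean} if no two classes meet. After time $|u|$, the pair $(R_t,t\bmod L)$ evolves autonomously in a set of size $O(1)$. So classes that meet do so by time $|u|+O(1)$.

\paragraph{Combining corrections.}
We combine the corrections of a list of classes into one policy in two ways. At time $t$, say that a listed class $K$ is {\em present} at the states of $R^K_t$. Where no class is present, both policies follow $uee\cdots$.
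\begin{itemize}
\item The {\em priority policy} follows the correction of the first class present.
\item The {\em balanced policy} does the same, with two exceptions. Before time $|u|$, it plays the action of $u$ if that action is safe for some class present. Afterwards, it plays $\sigma^K$ on $E^K$ if $K$ is present.
\end{itemize}
These constructions use the freedom to choose actions separately at each state, which a probabilistic automaton lacks.

After time $|u|$, either policy has the form $y_0y_1y_1\cdots$ with $|y_0|,|y_1|=O(1)$ divisible by $L$. Replacing $y_1$ by a power, we make its recurrent classes aperiodic. The matrices $y_0y_1^r$ then converge geometrically at an appreciable rate. Hence the {\em tail} $\Theta=y_0y_1^r$, with $r$ immoderate, is realizable and has negligible mass on transient states. Along a run, the class whose strategy is followed in the tail changes at most $n$ times. A run from a recurrent state at which some class is present therefore follows a single $\sigma^K$, and that state lies in $S^K$. Thus a run from a listed class ends, up to negligible probability, in $S^K$ for the last class $K$ it follows.

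The {\em matrix} of either policy is the product of its first $|u|$ letters and its tail. It is realizable if $|u|$ is moderate. For a clean loop, with all classes listed, the two policies coincide. We then write $u'$ for the first $|u|$ letters, and have
\begin{equation}\label{eq:return}
(u'_{[t,|u|)}\Theta Y)(s,\cdot)\approx\lambda^K\qquad\text{for }s\in R^K_t .
\end{equation}

\paragraph{Shortcuts.}
Let $v$ be any word, and let $A^K_t$ be the set of states reachable from $S^K$ under $v_{[0,t)}$. Erase from $v_{[0,t)}$ the stretches between repeated values of $((A^K_i)_K,i\bmod L)$. This gives a word $\bar v_t$ of length $O(1)$ with the same residue and the same reachable sets. Put $\alpha^K_t(y)=\max_{s\in A^K_t}v_{[t,|v|)}(s,y)$. For an appreciable constant $\kappa$,
\begin{equation}\label{eq:short}
\alpha^K_t(y)\ge p\,\alpha^K_{t+1}(y),\qquad
\kappa\,\alpha^K_t(y)\le\big(\lambda^K\bar v_t\,v_{[t,|v|)}\big)(y)\le\alpha^K_t(y).
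\end{equation}
The first inequality holds because each state of $A^K_{t+1}$ has a predecessor in $A^K_t$. The others hold because $\lambda^K\bar v_t$ has support $A^K_t$ and is appreciable on it.

\medskip
For the next three lemmas, assume that $m$ is {\em generic}: the total weights of any two disjoint nonempty sets of indices differ appreciably. Let $\cK$ have the fewest classes among the partitions whose reset is realizable. It is then impossible that, for every appreciable $\beta$, some realizable matrix of residue $0$ is within $\beta$ of the reset of a strictly coarser partition. There are only $O(1)$ partitions, so one of them would work for all $\beta$.

The first lemma says that an operation which nearly preserves the distribution $\lambda$ must keep almost every run in its own class.

\begin{lemma}\label{lem:identity}
For every appreciable $\eta$ there is an appreciable $\epsilon$ with the following property. If $X$ is realizable, has residue $0$ and satisfies $\|\lambda X-\lambda\|\le\epsilon$, then $X(s,S^K)\ge1-\eta$ for all $K\in\cK$ and $s\in S^K$.
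\end{lemma}
\begin{proof}
Suppose that this fails for some $\eta$. From $s\in S^K$, the matrix $X$ sends at most $\epsilon/\lambda(s)$ outside $\bigcup_jS^j$. Hence there is an appreciable $q_0$ such that, for every appreciable $\epsilon$, some realizable $X$ has a class matrix $Q$ with $\|mQ-m\|\le\epsilon$ and an off-diagonal entry at least $q_0$. Here $m=(m_K)_K$.

Fix an appreciable $\beta$. Choose appreciable numbers $q_0>q_1>\dots>q_{n^2+1}=\epsilon$, each sufficiently small in terms of its predecessor, $\beta$ and $m$. For some $i$, no entry of $Q$ lies in $[q_{i+1},q_i)$. In each row, move the entries below $q_{i+1}$ to the largest entry. The resulting matrix $Q_0$ has all positive entries at least $q_i$. Both $\|Q-Q_0\|$ and $\|mQ_0-m\|$ are $O(q_{i+1})$.

No edge of $Q_0$ enters a closed set from outside, since that set would gain mass at least $q_i\min_Km_K$. So $Q_0$ is a disjoint union of irreducible components, and one of them contains at least two classes. Each component is aperiodic. Otherwise two consecutive cyclic parts would have weights within $O(q_{i+1})$, contrary to genericity.

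Hence, for a moderate $r$ depending only on $q_i$ and $\beta$, the rows of $Q_0^r$ in each component are within $\beta$ of one another. We also have $\|mQ_0^r-m\|=O(rq_{i+1})$ and $\|Q^r-Q_0^r\|=O(rq_{i+1})$. So the corresponding rows of $Q^r$ are within $O(\beta)$ of the normalized restriction of $m$ to the component. The realizable matrix $Y(XY)^r$ is thus within $O(\beta)$ of the reset of a strictly coarser partition, a contradiction.
\end{proof}

The next lemma is the merge-and-rebuild step.

\begin{lemma}\label{lem:rebuild}
There is an appreciable $\delta_0$ such that every loop $u$ of moderate length with $u(s,S^K)\ge1-\delta_0$ for all $K\in\cK$ and $s\in S^K$ is clean.
\end{lemma}
\begin{proof}
Let $u$ satisfy this condition with a small appreciable $\delta$, and suppose that it is not clean. Join two classes by an edge if they meet. The components of this graph form a strictly coarser partition. We approximate its reset within $O(\delta')$, where $\delta'=\delta/g$. This cannot be done for arbitrarily small appreciable $\delta$, so the lemma follows. We apply $Y$ at the start and after each operation, work with class matrices, and ignore negligible errors.

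Under either combined policy, a run from a listed class ends in a listed class of the same component. Under the priority policy, it ends in its own class or an earlier one. If its class meets an earlier one, then it ends in an earlier class with appreciable probability. To see this, follow a path of its correction to the meeting point, and stop where an earlier class is first present. This path has moderate length.

{\em Merging.} Choose any root in each component, and list all classes by their distance from the root. Every other class meets an earlier one. So a moderate power of the priority matrix sends all but $\delta$ of each row to the root of its component.

{\em Rebuilding.} We work backwards from the target. We maintain a set $\cN$ of classes and a vector $x\ge0$, supported on $\cN$, with sum one on each component. Initially $\cN=\cK$, and $x$ is $m$ normalized on each component. Each step replaces $(\cN,x)$ by a pair $(\cN',x')$ such that a realizable matrix takes $x'$ to within $O(\delta')$ of $x$, separately on each component.

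{\em Case 1: two classes of $\cN$ meet.} Let $Q$ be the class matrix, restricted to $\cN$, of the balanced policy for $\cN$. A run from $S^K$ follows $u$ until $u$ prescribes a $K$-unsafe action. If this never happens and the run is in $S^K$ at time $|u|$, then it stays on $E^K$. Thus \eqref{eq:dev} gives $\|Q-I\|=O(\delta')$, and so $\|Q^{-1}-I\|=O(\delta')$.

At the first meeting between classes of $\cN$, both classes have appreciable mass at a common state. Two rows of $Q$ therefore overlap appreciably. Bounding the determinant by the permanent shows that $1-|\det Q|$ is appreciable. The vectors with zero sum on every component form a nonzero invariant subspace, on which $Q$ has the same determinant. So for some moderate $r$, this subspace contains a unit vector $z$ with $\|zQ^r\|\le\delta'$.

Consider $x,xQ^{-1},\dots,xQ^{-r}$, all of which have sum one on each component. If they are all nonnegative, add a multiple of $z$ to $xQ^{-r}$ until a coordinate vanishes. The result $x'$ satisfies $\|x'Q^r-x\|=O(\delta')$. Otherwise, let $xQ^{-i-1}$ be the first with a negative coordinate. That coordinate of $xQ^{-i}$ is $O(\delta')$. Move its mass to another member of $\cN$ in the same component, obtaining $x'$ with $\|x'Q^i-x\|=O(\delta')$. In both cases, delete the vanishing coordinate from $\cN$.

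{\em Case 2: no two classes of $\cN$ meet, but some component contains two of them.} Take a closest pair $K,K'\in\cN$, at distance $d\ge2$. Let $J$ be the neighbor of $K$ on a shortest path to $K'$. The priority policy for the list $(\cN,J)$ fixes every class of $\cN$. It moves an appreciable fraction of $J$ to a distribution $\psi$ on the neighbors of $J$ in $\cN$. Obtain $x'$ from $x$ by subtracting $\theta\psi$ and placing mass $\theta$ on $J$, with $\theta$ as large as nonnegativity allows. A moderate power of the priority matrix takes $x'$ to within $\delta$ of $x$.

Add $J$ to $\cN$, and delete one neighbor of $J$ whose mass has vanished. If $d\ge3$, then $K$ is the only neighbor of $J$ in $\cN$, so $K'$ remains, at distance $d-1$ from $J$. If $d=2$, then $K$ or $K'$ remains and meets $J$.

Case 1 reduces $|\cN|$. Case 2 keeps $|\cN|$ and reduces the least distance. After $O(1)$ steps, $\cN$ has one class in each component. Merge into these roots, and apply the matrices of the steps in reverse order. This gives the coarser reset within $O(\delta')$.
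\end{proof}

We now remove the restriction on the length of the loop.

\begin{lemma}\label{lem:clean}
Every loop of negligible loss is clean for $\cK$.
\end{lemma}
\begin{proof}
Call a family of sets $(G^K)_K$ {\em returnable at time $t$} if some realizable matrix of residue $-t$ has all its rows in $G^K$ negligibly close to $\lambda^K$, for each $K$. Returnable families are disjoint. There are $O(1)$ families and residues, so returnability is definable.

Let $u$ have negligible loss. It suffices to show that every $R_t$ is returnable at time $t$. Suppose that this first fails at time $\tau$. Then $\tau\ge1$, because $Y$ returns $R_0$. Before time $\tau$ the corrections do not conflict, so they combine into a word $v$ of length $\tau$. By \eqref{eq:dev}, its rows in $\bigcup_jS^j$ are negligibly close to those of the prefix of $uee\cdots$ of the same length. In particular, $v$ is lossless.

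Fix a small appreciable $\delta$. With the notation of \eqref{eq:short}, put
\[
G^K_t=\{y:\alpha^K_t(y)\ge\delta\}.
\]
We consider all these families at time $\tau$. The family $G_0$ is returnable: continue along $uee\cdots$ to the first multiple of $L$ that is at least $\max(\tau,|u|)$, and apply $Y$. This continuation is realizable by Lemma~\ref{lem:lossless}. The family $G_\tau=R_\tau$ is not returnable. Choose $t<\tau$ such that $G_t$ is returnable and $G_{t+1}$ is not. By \eqref{eq:short}, the distribution $\nu^K=\lambda^K\bar v_tv_{[t,\tau)}$ on $R^K_\tau$ has mass at most $n\delta$ outside $G^K_t$, and at least $\kappa p\delta$ at each state of $G^K_{t+1}$.

We claim that a single moderate word $x$, of residue $\tau$, takes every $\lambda^K$ to within any prescribed appreciable $\beta$ of $\nu^K$. Let $\hat\nu^K=\lambda^K\bar v_tv_{[t,\tau-1)}$. These distributions lie on the disjoint sets $R^K_{\tau-1}$. Let $X$ return those sets. For any appreciable $\epsilon$, Lemma~\ref{lem:lossless} gives a moderate word $\hat x$ with $\|\lambda\hat x-\sum_Km_K\hat\nu^K\|\le\epsilon$. Then $\|\lambda\hat xX-\lambda\|\le2\epsilon$. Given an appreciable $\eta$, take $\epsilon$ small enough for Lemma~\ref{lem:identity}. It follows that $\lambda^K\hat x$ has mass $O(\eta)$ on the sets $R^{K'}_{\tau-1}$ with $K'\ne K$. Comparing $\lambda\hat x$ with $\sum_Km_K\hat\nu^K$ on each of the sets, and outside their union, gives $\|\lambda^K\hat x-\hat\nu^K\|=O(\eta+\epsilon)/m_K$. So $x=\hat xv_{\tau-1}$ proves the claim. We take $\beta<g\kappa p\delta/2$.

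Since $G_t$ is returnable, there is a moderate word $x'$ such that $xx'$ is a loop and $\|\lambda xx'-\lambda\|=O(\delta)$. If $\delta$ is small enough, Lemmas~\ref{lem:identity} and~\ref{lem:rebuild} show that $xx'$ is clean. By \eqref{eq:return}, the sets reached by its corrections at time $|x|$ are returnable.

The distribution $\nu^K$ lies in $W^K$ at time $\tau$. By \eqref{eq:dev}, a run of $x$ from $\lambda^K$ takes a $K$-unsafe action with probability at most $\beta/g$. It reaches each state of $G^K_{t+1}$ with probability at least $\kappa p\delta-\beta>\beta/g$. So the $K$-correction of $xx'$ also reaches each such state at time $|x|$. Hence $G_{t+1}$ is returnable, a contradiction.
\end{proof}

Call a partition {\em separating} if every loop of negligible loss is clean for it. This property does not depend on $m$.

\begin{corollary}\label{cor:sep}
For every mixture $\lambda$ with appreciable weights, some separating partition has a realizable reset.
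\end{corollary}
\begin{proof}
Lemma~\ref{lem:clean} covers generic weights. Genericity only requires appreciable distance from $O(1)$ hyperplanes, so generic weights exist within every appreciable distance of $m$. One partition serves for arbitrarily small appreciable distances, and its reset for $m$ is then realizable.
\end{proof}

\subsection{Horizon Bound for Loops with Small Loss}
The reset handles transfers within a class. We now reproduce the transfers between classes, with an error of second order.

\begin{lemma}\label{lem:small}
Every station has an appreciable $\gamma_0$ with the following property. Let $\lambda_0$ and $\lambda$ be mixtures of the $\rho^j$ with all weights at least an appreciable $m_*$. Let $\gamma\le\gamma_0m_*$ be appreciable, and let $u$ be a loop of loss at most $\gamma$ with $\lambda_0u\approx\lambda$. Then some realizable $X$ of residue $0$ satisfies
\[
\|\lambda_0X-\lambda\|=O\big(\gamma^2/(g^4m_*^2)\big).
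\]
\end{lemma}
\begin{proof}
Take a partition and a reset $Y$ for $\lambda$ from Corollary~\ref{cor:sep}. By overspill, applied to each separating partition, $u$ is clean if $\gamma_0$ is small enough. By \eqref{eq:dev}, the corrected word $u'$ has loss $O(\gamma/g)$. Put $F_t=u'_{[t,|u|)}\Theta Y$.

{\em Step 1: each $F_t$ is realizable.} Fix an appreciable $\delta$. If no prefix of $u'_{[t,|u|)}$ is a $\delta$-block, this word is realizable and we are done. Otherwise let $b=u'_{[t,t')}$ be such a prefix. Apply Lemma~\ref{lem:det}(c) to $b$ with the following data. The distributions are $\rho^ju'_{[0,t)}$, $j\le k$, and an arbitrary point mass. The functions are $u'_{[t',|u|)}(\cdot,S^j)$, $j\le k$, and the indicator of the complement of $\bigcup_KR^K_{t'}$.

The leading $k\times k$ minor is at least $1/2$, and the first $k$ entries of the last column are zero. So every row of $b$ has mass $O(\delta)$ outside $\bigcup_KR^K_{t'}$. Erasing repetitions turns $u'_{[t',|u|)}$ into a word $y$ of length $O(1)$ and the same residue that sends each $R^K_{t'}$ into $R^K_{|u|}$. By \eqref{eq:return}, $F_t$ is within $O(\delta)$ of the realizable matrix $by\Theta Y$.

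{\em Step 2: decomposition into exits.} An {\em exit} is a pair $(t,s)$ with $t<|u|$ and $s\in R^K_t$ at which $u$ plays a $K$-unsafe action. Its class $K$ is unique, since $u$ is clean. Its weight is $\omega=(\lambda_0u_{[0,t)})(s)$, and its outcome is $\varphi=u_t(s,\cdot)F_{t+1}$.

A run of $u$ from $\lambda_0$ visits an exit with probability at most $\gamma/g$. After each exit of class $K$, it visits no further exit of that class with probability at least $g$. The total weight is therefore at most $n\gamma/g^2$.

A state $s\in S^K$ has mass $\approx\lambda(s)$ under $\lambda_0u$. At most $\gamma+\gamma/g$ of it comes from other classes or passes through an exit. Thus $S^K\subseteq R^K_{|u|}$ for small $\gamma_0$, and $\lambda_0uF_{|u|}\approx\lambda$. The words $u$ and $u'$ differ only at exits. Telescoping $\lambda_0u_{[0,t)}F_t$ over $t$ and using \eqref{eq:return} gives
\begin{equation}\label{eq:exits}
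\lambda\approx\lambda_0Y+\sum_{\text{exits }i}\omega_i\,(\varphi_i-\lambda^{K_i}).
\end{equation}
By Carath\'eodory's theorem we may keep only $n+1$ exits, with new weights of the same total.

{\em Step 3: isolating an exit.} Given a family $(R^K)_K$, a residue and a state $s$, a {\em $\beta$-approach} is a word $v$ of that residue such that:
\begin{itemize}
\item the set reachable from $S^K$ under $v$ is exactly $R^K$, for each $K$;
\item $D_k(v)\ge1-\beta$, and $v(s',s)\le\beta$ for all $s'\in\bigcup_jS^j$.
\end{itemize}
For an exit $(t,s)$ of class $K$, the word $u'_{[0,t)}$ is an $O(\gamma/g)$-approach for $R_t$ and $s$, by \eqref{eq:dev} and Lemma~\ref{lem:det}(a,b). There are $O(1)$ choices of partition, family, residue and state. By overspill, if $\gamma_0$ is small enough, there is also a $\beta$-approach $v$ with $\beta$ negligible.

Apply \eqref{eq:short} to $v$. Here $\alpha^K_0(s)\approx0$ and $\alpha^K_{|v|}(s)=1$. Take the last $j$ with $\alpha^K_j(s)\le\gamma^2$. The word $\bar v_jv_{[j,|v|)}$ is realizable by Lemma~\ref{lem:lossless}. It sends each $S^J$ into $R^J_t$, and sends an appreciable fraction $\theta\le\gamma^2$ of $\lambda^K$ to $s$. Follow it by the letter that agrees with $u_t$ at $s$ and with $u'_t$ elsewhere, and then by $F_{t+1}$. Up to negligible errors, the resulting realizable matrix fixes $\lambda^J$ for $J\ne K$, and sends $\lambda^K$ to $\lambda^K+\theta(\varphi-\lambda^K)$.

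{\em Step 4: adding the exits.} Apply $Y$. Then, for each retained exit $i$, apply its matrix $r_i=\lfloor\omega_i/(\theta_i\lambda_0(S^{K_i}))\rfloor$ times. Each $r_i$ is moderate, and $\sum_ir_i\theta_i\le n\gamma/(g^2m_*)\le1$. Expand the product. Its terms of order at most one give \eqref{eq:exits}, with rounding error $O(\gamma^2)$. The other terms have total norm $O((\sum_ir_i\theta_i)^2)$.
\end{proof}

\subsection{Horizon Bound for Arbitrary Words}
A {\em frame} $B$ is an ordered tuple of $k$ disjoint nonempty sets of states, together with a time modulo $L$. A {\em $\gamma$-link} from $B$ to $B'$ is a nonempty word $\ell$, whose residue is the difference of their times, such that
\[
D_{k+1}(\ell)\le\gamma,\qquad \ell(s,B'^j)\ge1-\gamma\quad\text{for all }j\text{ and }s\in B^j .
\]
It is a {\em link} if $\gamma$ is negligible. Links compose. There are $O(1)$ frames, so overspill gives an appreciable $\gamma_1$ such that frames joined by a $\gamma_1$-link are joined by a link.

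\begin{lemma}\label{lem:station}
If $B$ has a link to itself, then there are a station and words $a,a'$ with the following properties. The word $a'a$ has residue $0$. Up to negligible errors, all rows of $a$ are mixtures of the $\rho^j$, its rows in $B^j$ equal $\rho^j$, and $a'$ sends $S^j$ into $B^j$.
\end{lemma}
\begin{proof}
Take such a link $\ell$, and replace it by a power so that $|\ell|>(n+1)^n$. By Lemma~\ref{lem:det}(d), up to negligible errors its rows in $B^j$ equal one distribution $\nu^j$, and all its rows are mixtures of these. For each $t$, the heavy sets of $\nu^1\ell_{[0,t)},\dots,\nu^k\ell_{[0,t)}$ are disjoint. They take the same value $(S^1,\dots,S^k)$ at two times $t<t'\le(n+1)^n$. Successors of heavy states are heavy, so $\ell_{[t,t')}$ sends each $S^j$ into itself with probability one. Let $e$ be its power of length $L$.

Let $\rho^j$ be $\nu^j\ell_{[0,t)}$ conditioned on $S^j$. Put $a=\ell\,\ell_{[0,t)}$ and $a'=\ell_{[t,|\ell|)}$. A negligible change of $a'a$ gives $Z$.
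\end{proof}

Fix one such station for each frame that has a link to itself.

\begin{lemma}\label{lem:wide}
Every $k$-wide word is realizable.
\end{lemma}
\begin{proof}
Any $k$-wide word $w$ splits greedily into maximal factors with $D_k\ge1-\gamma$, separated by single letters. If there are $r$ separating letters, then $(1-\gamma)^r\ge D_k(w)$, so $r\le1/(\gamma D_k(w))$. We call this the $\gamma$-splitting. Applying it once, we may assume $D_k(w)\ge1-\gamma_2$, where $\gamma_2$ is a sufficiently small standard multiple of $\gamma_1$.

Fix $\mu$ and an appreciable $\epsilon$. At the price of an error $2\epsilon$, assume that every entry of $\mu$ is at least $\epsilon/n$. Let $\gamma\le\gamma_2$ be appreciable and sufficiently small, and put $\eta=\gamma^2$. Call the $O(1/\gamma)$ factors of the $\gamma$-splitting of $w$ its {\em pieces}. We approximate each piece, starting from the distribution that $w$ produces at its beginning.

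{\em Gates.} There is an appreciable $\xi\le\eta$ with the following property. If $D_k(bb')\ge1-\xi$ and $D_{k+1}(b),D_{k+1}(b')\le\xi$, then some disjoint nonempty sets $B^1,\dots,B^k$ satisfy:
\begin{itemize}
\item every row of $b$ has mass at least $1-\eta$ on $\bigcup_jB^j$;
\item any two rows of $b'$ in the same $B^j$ are within $\eta$.
\end{itemize}
For negligible $\xi$, take the heavy sets after $b$ of $k$ rows that attain $D_k(bb')$, and apply Lemma~\ref{lem:det}(a,d) to $b$ and to $b'$. Overspill then gives an appreciable $\xi$.

A {\em gate} is a factor $bb'$ of a piece in which $b$ and $b'$ are $\xi$-blocks and $D_k(bb')\ge1-\xi$. The position between $b$ and $b'$ is a {\em cut}, and the sets above give its frame. A factor of a piece that contains no gate is realizable, because each factor of its $\xi$-splitting consists of at most one block and a remainder.

{\em Words between cuts.} Let $x$ run from the cut of a gate $bb'$, with frame $B$, to the cut of a gate $\tilde b\tilde b'$, with frame $B'$. Suppose that $x$ begins with $b'$ and ends with $\tilde b$, and that $D_k(bx\tilde b')\ge1-\gamma'$, where $\gamma\le\gamma'\le\gamma_2$. Choose $s_i\in B^i$, and put $Q_{ij}=x(s_i,B'^j)$.

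The word $bx\tilde b'$ is within $O(\eta)$ of a product $AQA'$ with $A$ and $A'$ substochastic. Hence $|\det Q|\ge1-O(\gamma')$. By Hadamard's inequality, each row of $Q$ has an entry $1-O(\gamma')$. These entries lie in distinct columns, since otherwise the determinant would be small. So, after reordering $B'$, the word $x$ is an $O(\gamma')$-link. In particular, there is a link from $B$ to $B'$.

In the same way, $w$ itself is within $O(\eta)$ of a product $AA'$, where $A(s,j)$ is the probability of being in $B^j$ at a given cut when starting from $s$. So $A$ has a $k\times k$ minor of absolute value at least $1/4$, and each column of $A$ has an entry at least $1/(4n)$. Thus, starting from $\mu$, each $B^j$ has mass at least $\epsilon/(4n^2)$ at its cut.

{\em Pieces.} A piece without cuts is realizable. In any other piece, the parts before the first cut and after the last cut contain no gate, and are realizable. Let $x$ be the part between these cuts, with gates and frames named as above. If $x$ is a prefix of $b'$ or a suffix of $\tilde b$, then it is realizable too. Otherwise $x$ is an $O(\gamma)$-link, and there is a link $\ell$ from $B$ to $B'$. Call the piece {\em reversible} if there is also a link $\ell'$ from $B'$ to $B$, and {\em irreversible} otherwise. Since $\tilde b'$ follows $x$, it suffices to reproduce the masses of the sets $B'^j$ after $x$. The error at the end of the piece is then of the same order, plus $O(\eta)$.

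For an irreversible piece, replace $x$ by $\ell$. The error is $O(\gamma)$. There are $O(1)$ such pieces. Otherwise, take one more of them than there are frames. Order their first and last frames successively so that each has a link to the next, using $\gamma'=\gamma_2$ between pieces. Two of the pieces have the same first frame, and composing links shows that the earlier one is reversible.

For a reversible piece, $\ell\ell'$ links $B$ to itself. Take the station of $B$ and its words $a,a'$. Let $\nu$ be the distribution at the first cut. Then $u=a'x\ell'a$ is a loop of loss $O(\gamma)$. Both $\nu a$ and $\nu au$ are negligibly close to mixtures with weights at least $m_*=\epsilon/(10n^2)$. The distributions $\nu aua'\ell$ and $\nu x$ give each $B'^j$ the same mass up to $O(\eta)$. The words $a$, $a'$ and $\ell$ are lossless. Replace $x$ by the realizable matrix $aXa'\ell$, where $X$ comes from Lemma~\ref{lem:small}. The error is $O(\gamma^2/(g^4\epsilon^2))$.

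All replacements preserve residues. For each piece, take a shortest word that achieves the stated error. These words form a definable sequence, so their total length is moderate. The total error is $2\epsilon+O(\gamma/(g^4\epsilon^2))$, which is at most $3\epsilon$ for small $\gamma$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a computable function $c$ with the following property. Consider any rational MDP with $n$ states whose positive transition probabilities are at least $1/N$, where $N\ge2$ is an integer, and any rational initial distribution. For every deterministic Markov policy of any horizon, there is one of horizon at most $\tow_{c(n)}(N)$ whose final state distribution differs by at most $1/N$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:wide} completes the induction on $k$, so every word in the model is realizable. With $\epsilon=1/N$, this contradicts the choice of the instance. Hence, for each $n$, PA proves $\Phi(n,c)$ for some $c$, and that statement is true. Enumerating the proofs of PA finds such a $c$.
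\end{proof}

\begin{corollary}\label{cor:main}
Let $f_1,\dots,f_d:\cS\times\cA\to[0,1]$ be rational, with totals bounded by $V$. Let $q$ be the least positive value of $T,f_1,\dots,f_d$, and let $\epsilon\in(0,1)$ be rational. For every policy there is one of horizon at most
\[
\tow_{c(|\cS|+d)}\big(\lceil16d^2V^2/(q\epsilon^2)\rceil\big)
\]
whose expected totals and final distribution each differ by at most $\epsilon$. In particular, under bounded totals, {\tt Horizon-Search} returns an $\epsilon$-approximation for every feasible instance of C-MDP or SSP.
\end{corollary}
\begin{proof}
Put $\zeta=\epsilon/(8d^2V^2)$, and add $d$ absorbing states. Under action $a$ at $s$, the new MDP moves to the $i$-th of them with probability $\zeta f_i(s,a)$, and otherwise moves according to $T$.

Fix a policy. In the original MDP, let $v_i$ be the expected total of $f_i$, and let $\Lambda$ be the sum of all the $f_i$ along the run. Then $\mathbb E\Lambda\le dV$. Conditioning on the earlier of two time steps gives $\mathbb E\Lambda^2\le2d^2V^2$. In the new MDP, the final mass of the $i$-th added state lies between $\zeta v_i-\zeta^2\mathbb E\Lambda^2$ and $\zeta v_i$. It therefore lies in $[\zeta(v_i-\epsilon/4),\zeta v_i]$. The final distribution on $\cS$ changes by at most $\zeta dV\le\epsilon/8$.

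Apply Theorem~\ref{thm:main} to the new MDP with $N=\lceil16d^2V^2/(q\epsilon^2)\rceil$. Its positive probabilities are at least $1/N$, and $1/N\le\zeta\epsilon/2$. The claimed bounds follow. For the algorithm, take $f_1=U$ and $f_2=C$. Every feasible policy is then matched, up to $\epsilon$ in utility, by a listed one.
\end{proof}

\subsection{Inapproximability under Unbounded Totals}\label{sec:neg}
The value $\mathrm{val}$ of a probabilistic automaton is the supremum of its acceptance probabilities over all input strings. We use the following result of Condon and Lipton \cite{cl}, in the form given in \cite{mhc}. For each fixed rational $\beta\in(0,1/2)$, no algorithm distinguishes automata with $\mathrm{val}>1-\beta$ from those with $\mathrm{val}\le\beta$.

\begin{theorem}\label{thm:neg}
Fix any integer $\alpha\ge2$. For C-MDPs with one constraint and nonnegative utilities and costs, without the assumption of bounded totals, no algorithm distinguishes $\OPT(1)\ge1/2$ from $\OPT(\alpha)\le1/\alpha$.
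\end{theorem}
\begin{proof}
Take an automaton with state set $\mathcal Q$ and alphabet $\Sigma$, and add an end symbol $\#$. The MDP has three absorbing states: one gives utility $1$ per step, one costs $1$ per step, and one is neutral. The initial state moves to a {\em guard} state or a {\em source} state with equal probability. The other transitions are as follows.
\begin{itemize}
\item At the source, action {\em wait} leads, in two steps, back to the source or to the neutral state with equal probability. Action {\em go} leads, in two steps, to the costly state or to the initial state of the automaton with equal probability.
\item At $q\in\mathcal Q$, action $b\in\Sigma\cup\{\#\}$ leads to a state $(q,b)$.
\item At the guard, action $a\in\Sigma\cup\{\#\}$ leads to a uniformly random state $(q,b)$ with $b\ne a$.
\item At $(q,b)$, action {\em back} leads to the guard. Action {\em pass} costs $4\alpha|\mathcal Q||\Sigma|$. For $b\in\Sigma$, it performs the transition of the automaton from $q$ on $b$. For $b=\#$, it leads to the utility state if $q$ is accepting, and to the neutral state otherwise.
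\end{itemize}
All other utilities and costs are zero. The guard, the source and the states of $\mathcal Q$ are occupied only at odd times.

Consider a policy of cost at most $\alpha$. Suppose that the guard has mass at least $1/2$ and plays $a$. At the next step, each $(q,b)$ with $b\ne a$ has mass at least $1/(2|\mathcal Q||\Sigma|)$. Passing there would cost at least $2\alpha$, so the policy goes back at all these states. By induction, the guard keeps its mass, and the automaton advances only on the symbol chosen by the guard. Action {\em go} puts equal masses $\theta$ into the costly state and the automaton. At most $\theta\cdot\mathrm{val}$ reaches the utility state, and it arrives later. Hence $v_\pi\le\mathrm{val}\cdot c_\pi$, and $\OPT(\alpha)\le\alpha\cdot\mathrm{val}$.

Conversely, fix an input string. Wait until $\theta$ is tiny, then go. Play the string followed by $\#$, both at the guard and in $\mathcal Q$, passing exactly at the states of the current symbol. The cost of passing tends to zero with $\theta$. Take the largest horizon for which the total cost is at most $1$. As $\theta\to0$, the utility tends to the acceptance probability of the string. Hence $\OPT(1)\ge\mathrm{val}$. The theorem follows with $\beta=1/\alpha^2$.
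\end{proof}

\section{Conclusion}
This work shows that the distributions reachable by deterministic Markov policies can be approximated with a computably bounded horizon in every finite rational MDP. Under bounded totals, raising the horizon therefore becomes a terminating procedure for approximating C-MDP and SSP, with additive error in the objective and the constraints. Without that assumption, no such procedure exists in general. We have not tried to make the bound small. Its true growth in $n$ and $1/\epsilon$, and the complexity of the approximation problem, remain open.

\end{document}
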